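\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\No}{{\mathscr N}}
\newcommand{\Ba}{{\mathscr B}}
\newcommand{\Lo}{{\mathscr L}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{{\bf The highest peak of the periodogram\\
for an interval map\\ with an indifferent fixed point}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the Liverani--Saussol--Vaienti map with parameter $0<\alpha<1$, we study the Fourier frequency $\hat\om_n$ at which the periodogram of a Lipschitz observable, computed from $n$ iterates, is largest. Suppose that the value of the observable at the indifferent fixed point differs from its mean. For $\alpha>1/2$, $n^\alpha(\log n)^{\alpha/2}\hat\om_n$ converges in law to a multiple of $|\No|/\sqrt W$, where $\No$ is standard Gaussian and $W$ is an independent positive stable variable of index $1/(3\alpha)$. For $\alpha=1/2$, $\log(\sqrt n\,\hat\om_n)/\sqrt{\log n}$ converges in law to $|\No|/2$. For $\alpha<1/2$, the peak approaches the set where the power spectrum is maximal. In each case we find the height of the peak to first order. For $\alpha>1/2$, two such observables peak at exactly the same Fourier frequency with probability tending to one.

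\bigskip

\noindent{\bf key-words}: periodogram, intermittency, spurious periodicity, stable law, Poisson approximation, twisted transfer operator.
\end{abstract}

\tableofcontents

\section{Introduction}

The usual way to look for a period in a signal is to compute its periodogram and read off the frequency of the highest peak. To interpret the outcome, one needs to know what this procedure returns when there is no period. The height of the peak has a Gumbel limit for independent variables under a moment condition \cite{dm} and, after division by the spectral density, for many weakly dependent processes \cite{ll}. For independent variables with tail index between $1$ and $2$, Mikosch, Resnick and Samorodnitsky \cite{mrs} found a normalization that makes the height tight.

Among dynamical systems, maps with an indifferent fixed point are a classical source of $1/f$ noise \cite{manneville}. We consider the map $T$ of \cite{lsv}, which equals $x+2^\alpha x^{1+\alpha}$ near the origin. Chazottes, Collet, Redig and Verbitskiy \cite{ccrv} proved a variance inequality for $\alpha<4-\sqrt{15}$, and deduced that the {\em integrated} periodogram converges uniformly, with a rate. Optimal concentration inequalities were later obtained for $\alpha<1/2$ in \cite{cg} and for $\alpha<1$ in \cite{goumel}. The Fourier transform of an orbit is also understood at a fixed frequency: see Gou\"ezel \cite{gouezel} for frequency zero, and Gottwald and Melbourne \cite{gm} for the power spectrum elsewhere. For related stochastic models with heavy-tailed durations, Hsieh, Hurvich and Soulier \cite{hhs} showed that individual Fourier coefficients are asymptotically stable at low frequencies and Gaussian at higher ones.

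These results leave open a simple question, which to our knowledge has not been considered: {\em where is the highest peak of the periodogram of an intermittent orbit?} For $\alpha\ge1/2$ the power spectrum of a typical observable is infinite at the origin, so one might expect the peak at the lowest frequencies, of order $1/n$. We show that this is false. We work with the Fourier frequencies $2\pi j/n$ and with Lipschitz observables whose value at $0$ differs from their mean. For $\alpha>1/2$ the peak lies at a frequency of order $n^{-\alpha}(\log n)^{-\alpha/2}$, and we find its limit law (Theorem \ref{main}). For $\alpha=1/2$ there is a different limit law, which contains no parameter (Theorem \ref{critical}). For $\alpha<1/2$ we obtain the behavior that \cite{dm,ll} lead one to expect (Theorem \ref{sub}).

The scale in Theorem \ref{main} arises as follows. A laminar phase of length $r$ contributes a vector of length about $r-\om^2r^3/24$ to the Fourier transform at a low frequency $\om$. The peak occurs where about $\log n$ of the longest phases happen to be aligned, and the best frequencies differ in height by about $(n/\log n)^\alpha$. Since the longest phases have length of order $n^\alpha$, the total loss $\om^2\sum r^3/24$ reaches this size when $\om$ is of order $n^{-\alpha}(\log n)^{-\alpha/2}$. The stable variable $W$ is the limit of the rescaled sum of cubes.

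The proofs start from the twisted martingale decomposition of \cite{gm}, which we make uniform down to frequency zero. For $\alpha>1/2$ we couple the long phases with a Poisson process, by sequential comparison as in \cite{serfling}. We then condition on their lengths and prove sharp large deviations by tilting, as in \cite{br}. Frequencies bound by an integer relation have to be treated separately, much like dependent vectors in a random lattice \cite{sod}. For $\alpha\le1/2$ we use a multiplicative form of Lindeberg's method for martingales (see \cite{bolt} for the additive form).

Section \ref{defs} collects facts about the map. The results are stated in Section \ref{results} and applied in Section \ref{applications}. Sections \ref{twisted}--\ref{proof2} contain the proofs, with two general lemmas deferred to the appendix.

\section{The map and its periodogram}\label{defs}

\subsection{The map and the induced map}

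Let $0<\alpha<1$, $p=1/\alpha$, and
$$
T(x)=x+2^\alpha x^{1+\alpha}\ \text{ on }[0,1/2],\qquad T(x)=2x-1\ \text{ on }Y:=\,]1/2,1].
$$
The facts below are standard, see \cite{lsv,young,gouezel}. There is a unique absolutely continuous invariant probability measure $d\mu=h\,dx$. It is exact, and $h$ is positive and Lipschitz away from $0$.

Let $R$ be the first return time to $Y$, $F=T^R$, $\nu=\mu|_Y/\mu(Y)$ and $Y_r=\{x\in Y:R=r\}$. The successive preimages $x_1=1/2,x_2,\dots$ under the left branch satisfy $x_r^{-\alpha}=\alpha2^\alpha r+O(\log (2r))$. Consequently
\begin{equation}\label{tail}
\mu(x\in Y:R>r)=c_*r^{-p}\big(1+O(r^{-1/2})\big),\qquad c_*:=\frac{h(1/2)}{4\alpha^{1/\alpha}}.
\end{equation}
Since $\sum x_r<\infty$, every Lipschitz function $v$ satisfies
\begin{equation}\label{flat}
\sup_{x\in Y}\sum_{j<R(x)}|v(T^jx)-v(0)|<\infty .
\end{equation}
We put $t_k=\sum_{i<k}R\circ F^i$ and call the time intervals $[t_k,t_{k+1}[$ the {\em phases} of the orbit.

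\subsection{Decay of correlations}

Let $(\Ba,\|\cdot\|)$ be the space of functions on $Y$ that are Lipschitz for the distance $2^{-s(x,x')}$, where $s$ is the separation time under $F$. The transfer operator of $(F,\nu)$ is
\begin{equation}\label{gibbs}
Pg=\sum_r\rho_r\cdot g\circ\psi_r,\qquad \|\rho_r\|\le C\nu(Y_r),
\end{equation}
where $\psi_r:Y\to Y_r$ are the inverse branches. The maps $T^j\circ\psi_r$, $j\le r$, do not increase distances. The operator $1-P$ is invertible on the functions of $\Ba$ with zero mean. For $P_\om g:=P(e^{i\om R}g)$, the norms $\|P_\om^k\|$ decay exponentially, uniformly on compact subsets of $]0,2\pi[$ \cite[Proposition 3.4]{gm}.

We lift $T$ to the tower $\{(x,j):x\in Y,\ 0\le j<R(x)\}$, with its invariant probability $\mu|_Y\times\text{counting}$ and transfer operator $\Lo$. For $g\in\Ba$, extended by $0$ above the base, Young's theorem \cite{young} and the uniform boundedness principle give
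\begin{equation}\label{decay}
\Big\|\Lo^kg-\int_Yg\,d\mu\Big\|_{L^1}\le C\|g\|(k+1)^{1-p}.
\end{equation}

\subsection{The periodogram}

Throughout, $v:[0,1]\to\R$ is Lipschitz with $\int v\,d\mu=0$, and the initial point $x$ has a fixed absolutely continuous law. Let
$$
S_n(\om)=\sum_{t=0}^{n-1}e^{-it\om}v(T^tx),\qquad I_n(\om)=\frac1n|S_n(\om)|^2 .
$$
The Fourier frequencies are $\om_j=2\pi j/n$, $1\le j\le n/2$. Adding a constant to $v$ does not change $I_n(\om_j)$. We denote by $\hat\om_n$ the smallest Fourier frequency at which $\max_jI_n(\om_j)$ is attained.

The power spectrum is $f(\om)=\lim_n\int I_n(\om)\,d\mu$, for $0<\om\le\pi$ (see Lemma \ref{spectrum}). For $\alpha<1/2$ correlations are summable, so $f$ extends continuously to $[0,\pi]$.

\section{Location of the highest peak}\label{results}

Let $B_0,B_1,\dots$ be the modified Bessel functions of the first kind. For $1/2<\alpha<1$, define
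$$
J=\int_0^\infty\frac{B_1(y)}{B_0(y)}\,y^{-1/\alpha}\,dy,\qquad W=\sum_{k\ge1}\Gamma_k^{-3\alpha},
$$
where $\Gamma_1<\Gamma_2<\cdots$ is a Poisson process of rate one on $\R_+$. The variable $W$ is positive and stable of index $1/(3\alpha)$. Let $\No$ be a standard Gaussian variable independent of $(\Gamma_k)$. Let $\hat R_n$ be the length of the longest run of times $t<n$ with $T^tx\le1/2$.

\begin{theorem}\label{main}
Let $1/2<\alpha<1$ and $v(0)\ne0$. Then, in law,
$$
\left((c_*n)^\alpha\Big(\frac{\alpha\log n}{J}\Big)^{\alpha/2}\hat\om_n,\ \frac{\hat R_n}{(c_*n)^\alpha}\right)\longrightarrow\left(\sqrt{\frac{12}{W}}\,|\No|,\ \Gamma_1^{-\alpha}\right),
$$
and, in probability,
$$
\frac{I_n(\hat\om_n)}{n^{2\alpha-1}(\log n)^{2-2\alpha}}\longrightarrow v(0)^2\Big(\frac{c_*J}{\alpha}\Big)^{2\alpha}.
$$
\end{theorem}

\begin{theorem}\label{critical}
Let $\alpha=1/2$ and $v(0)\ne0$. Then, in law and in probability respectively,
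$$
\frac{\log(\sqrt n\,\hat\om_n)}{\sqrt{\log n}}\longrightarrow\frac{|\No|}2,\qquad
\frac{I_n(\hat\om_n)}{(\log n)^2}\longrightarrow\frac{h(1/2)\,v(0)^2}{2}.
$$
\end{theorem}

\begin{theorem}\label{sub}
Let $0<\alpha<1/2$. Then $I_n(\hat\om_n)/\log n$ and $f(\hat\om_n)$ both converge in probability to $\max f$.
\end{theorem}

\begin{remark}
We do not treat the supremum over all real frequencies, nor the case $v(0)=0$ when $\alpha\ge1/2$.
\end{remark}

\section{Some applications}\label{applications}

In this section $1/2<\alpha<1$ and $v(0)\ne0$.

\subsection{A period shared by different observables}

Finding the same peak in two different measurements may look like evidence of a true cycle. Here it happens although the system is mixing.

\begin{corollary}\label{same}
Let $v'$ be another Lipschitz observable with zero mean and $v'(0)\neq0$. With probability tending to one, $v$ and $v'$ have the same $\hat\om_n$.
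\end{corollary}

This is proved together with Theorem \ref{main}, in Subsection \ref{end1}.

\subsection{The period and the laminar phases}

The apparent period is not the duration of any laminar phase: it is much longer than all of them. The next statement follows at once from Theorem \ref{main}.

\begin{corollary}
In probability, $-\log\hat\om_n/\log n\to\alpha$. In law,
$$
\Big(\frac{J}{\alpha\log n}\Big)^{\alpha/2}\,\frac{2\pi/\hat\om_n}{\hat R_n}\longrightarrow\frac{\pi\,\Gamma_1^\alpha\sqrt W}{\sqrt3\,|\No|}.
$$
\end{corollary}

\subsection{Comparison with the power spectrum}

\begin{corollary}
The ratio $I_n(\hat\om_n)/f(\hat\om_n)$ is of exact order $(\log n)^{5/2-3\alpha}$ in probability. It thus tends to infinity if $\alpha<5/6$ and to zero if $\alpha>5/6$.
\end{corollary}

Indeed, by Lemma \ref{spectrum} and Theorem \ref{main}, $f(\hat\om_n)$ is of exact order $n^{2\alpha-1}(\log n)^{\alpha-1/2}$.

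\section{Twisted martingales}\label{twisted}

From now on $L=\log n$. ``With high probability'' means with probability tending to one. A bound $O(\cdot)$ holds ``with overwhelming probability'' if, for every $q$, it holds with a constant $C_q$ outside a set of measure $n^{-q}$, uniformly in the parameters.

By exactness, two absolutely continuous initial laws can be coupled so that, with high probability, the orbits agree after $\lceil L\rceil$ steps. This changes $S_n$ and $\hat R_n$ by $O(L)$, which is absorbed by the errors in Lemmas \ref{coupling} and \ref{timechange}. We may therefore choose the initial law.

The following lemma is proved in the appendix.

\begin{lemma}\label{resolvent}
Let $g\in\Ba$, $0<|\om|\le\pi$ and $\chi=(1-P_\om)^{-1}g$. Write $\chi=\bar\chi+\chi^\circ$ with $\bar\chi=\int\chi\,d\nu$. Then
$$
\|\chi^\circ\|\le C\|g\|,\qquad|\bar\chi|\le C\Big(\|g\|+\frac1{|\om|}\Big|\int g\,d\nu\Big|\Big).
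$$
\end{lemma}

For $V:Y\to\mathbb C$, put
$$
\Sigma_m^\om V=\sum_{k<m}e^{i\om(t_m-t_{k+1})}\,V\circ F^k .
$$
If $PV\in\Ba$, let $\chi=(1-P_\om)^{-1}PV$ and $D=V-\chi\circ F+e^{i\om R}\chi$. Then
\begin{equation}\label{dec}
PD=0,\qquad \Sigma_m^\om V=\Sigma_m^\om D+\chi\circ F^m-e^{i\om t_m}\chi .
\end{equation}
This also works for $\om=0$ when $\int V d\nu=0$, with $\|\chi\|\le C\|PV\|$. Since $t_m-t_{k+1}$ is a function of $F^{k+1}x$, the terms of $\Sigma^\om_mD$, read from $k=m-1$ down to $0$, are martingale differences under $\nu$. Freedman's inequality \cite{freedman} gives, with overwhelming probability,
\begin{equation}\label{freedman}
\Sigma_m^\om D=O\Big(\sqrt{mL\,\sup P|D|^2}+L\sup|D|\Big).
\end{equation}

Given $1\le\ell\le\infty$, call a phase {\em long} if its length exceeds $\ell$. Let $\pi_\ell=\sum_{r>\ell}r\mu(Y_r)=O(\ell^{1-p})$, and define $\xi^\ell$ on the tower by
\begin{equation}\label{split}
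v(T^jx)=\frac{v(0)}{1-\pi_\ell}\big(\one_{R(x)>\ell}-\pi_\ell\big)+\xi^\ell(x,j).
\end{equation}
The function $\xi^\ell$ has zero mean and equals $v-v(0)$ during long phases. Also $\xi^\infty=v$. Write $\xi^\ell_t$ for its value at time $t$. If $V_\om(x)=\sum_{j<R}e^{i\om(R-j)}\xi^\ell(x,j)$, then
$$
\Sigma_m^\om V_\om=e^{i\om t_m}\sum_{t<t_m}e^{-it\om}\xi^\ell_t .
$$
Let $\chi_\om,D_\om$ be associated with $V_\om$ as in \eqref{dec}.

\begin{lemma}\label{bounds}
Uniformly in $\ell$ and $0<\om\le\pi$,
$$
\|\chi_\om^\circ\|\le C,\quad|\bar\chi_\om|\le C\!\int\!\min(R,\ell)\min(R,\tfrac1\om)\,d\nu,\quad|D_\om|\le C\min(R,\ell,\tfrac1\om),
$$
and $D_\om\circ\psi_r$ has Lipschitz constant at most $Cr$. For finite $\ell$, with overwhelming $\nu$-probability,
\begin{equation}\label{short}
\sum_{t<t_m}e^{-it\om}\xi^\ell_t=O\Big(\sqrt{mL}\,\|\min(R,\ell)\|_{L^2(\nu)}+\ell L\Big).
\end{equation}
\end{lemma}

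\begin{proof}
By \eqref{flat}, $\sum_j|\xi^\ell(x,j)|\le C\min(R,\ell)$. Summing a geometric series, we also get $|V_\om|\le C/\om$. The Lipschitz constant of $V_\om\circ\psi_r$ is at most $Cr$, so $\|PV_\om\|\le C$ by \eqref{gibbs}. Moreover $\int V_0\,d\nu=0$ and $|V_\om-V_0|\le C\min(\om R,1)\min(R,\ell)$.

Lemma \ref{resolvent} now gives the bounds on $\chi_\om$, and in particular $|\bar\chi_\om|\le C\min(\ell,1/\om)$. The bounds on $D_\om$ follow from
\begin{equation}\label{Dform}
D_\om=V_\om+\bar\chi_\om(e^{i\om R}-1)+e^{i\om R}\chi_\om^\circ-\chi_\om^\circ\circ F .
\end{equation}
Finally, \eqref{short} follows from \eqref{dec} and \eqref{freedman}.
\end{proof}

\begin{lemma}\label{spectrum}
Take $\ell=\infty$. For $0<\om\le\pi$, the limit $f(\om)$ exists and equals $\int_Y|D_\om|^2d\mu$. If $v(0)\neq0$ then, as $\om\to0$:
\begin{itemize}
\item[(a)] for $\alpha>1/2$, $f(\om)\asymp\om^{p-2}$;
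\item[(b)] for $\alpha=1/2$, $f(\om)=\kappa(\log(1/\om)+c_0+o(1))$, where $\kappa=2c_*v(0)^2$ and $c_0$ is a constant.
\end{itemize}
\end{lemma}

\begin{proof}
Let $d(x,j)=e^{-i\om}D_\om(x)\one_{j=R(x)-1}$. For fixed $\om$, the sums $\sum_{t<n}e^{-it\om}(\xi^\infty_t-d_t)$ are bounded: complete phases telescope by \eqref{dec}, and incomplete ones give $O(1/\om)$. Since $\Lo d=0$, the $d_t$ are orthogonal. This proves the formula for $f$.

Put $e_\om(r)=\sum_{j=1}^re^{ij\om}$. By \eqref{flat} and \eqref{Dform},
\begin{equation}\label{Dexp}
D_\om=\big(v(0)+(1-e^{-i\om})\bar\chi_\om\big)e_\om(R)+E_\om,\qquad|E_\om|\le C .
\end{equation}
If $\alpha>1/2$, then $\om\bar\chi_\om=O(\om^{p-1})$ and $\int|e_\om(R)|^2d\nu\asymp\om^{p-2}$, which gives (a).

If $\alpha=1/2$, then $\bar\chi_\om=O(\log(1/\om))$. Hence $(1-P)\chi^\circ_\om=PV_\om+(P_\om-P)\chi_\om$ converges in $\Ba$, and $E_\om$ converges pointwise. As $|e_\om(R)|\le R$, dominated convergence reduces (b) to the study of
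$$
\int_Y|e_\om(R)|^2d\mu=\sum_{r\ge0}\mu(x\in Y:R>r)\frac{\sin((r+\frac12)\om)}{\sin(\om/2)} .
$$
By \eqref{tail}, replacing the tail by $c_*(r+\frac12)^{-2}$ changes this by a quantity that has a finite limit. We conclude with the identity
$$
\sum_{r\ge0}\frac{\sin((r+\frac12)\om)}{(r+\frac12)^2}=\int_0^\om\log\cot\frac s4\,ds=\om\Big(\log\frac4\om+1+o(1)\Big).\qedhere
$$
\end{proof}

\section{Proof of Theorem \ref{main}}\label{proof1}

Here $1<p<2$, and we use the stationary process $(X_t)$ on the tower. Set
$$
a=(c_*n)^\alpha,\quad b=a\Big(\frac J{\alpha L}\Big)^\alpha,\quad\om_*=\sqrt{\frac b{a^3}},\quad N=\frac{n\om_*}{2\pi},\quad\ell=\big\lfloor n^\alpha L^{-4/(2-p)}\big\rfloor .
$$
Thus $\om_j/\om_*=j/N$ and $\log N=(1-\alpha)L+O(\log L)$.

\subsection{Coupling with a Poisson process}

Let $K=n\mu(x\in Y:R>\ell)\asymp L^{4p/(2-p)}$. In this section, sums and products over $k$ are restricted to $\Gamma_k\le K$. Let $U_k$ be independent uniform variables on $[0,1]$, independent of $(\Gamma_k)$, and define
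$$
r_k=a\Gamma_k^{-\alpha},\quad y_k=\frac{r_k}b,\quad y_{k,j}=\frac{2\sin(\om_jr_k/2)}{\om_jb},\quad G_j=\sum_ky_{k,j}e^{-2\pi ijU_k}.
$$

\begin{lemma}\label{coupling}
There is a coupling, independent of $v$, for which in probability
$$
\max_{1\le j\le n/2}\big|S_n(\om_j)/b-v(0)G_j\big|\to0,\qquad(\hat R_n-r_1)/a\to0 .
$$
\end{lemma}

\begin{proof}
Apply \eqref{short} to all $m\le n$ and all $\om_j$, starting from the first visit to the base, whose law is absolutely continuous with respect to $\nu$. Incomplete phases contribute $O(\ell)$. So, with high probability, $\xi^\ell$ contributes $O(\sqrt{nL\ell^{2-p}}+\ell L)=o(b)$ to every $S_n(\om_j)$. The constant in \eqref{split} contributes nothing. It remains to describe the long phases.

Cut $[0,n[$ into blocks of length $w=\lfloor n^{\alpha/2}\rfloor\le\ell$. With high probability, no long phase ends in the last, incomplete block, and none contains the time $0$ or $n-1$. At most one long phase ends in each block. Mark the block by the length of that phase, or by $0$ if there is none.

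Let $A_r=Y_r\times\{r-1\}$. Given $X_{s+w}$, which determines all later marks, the block $[s,s+w[$ has mark $r>\ell$ with probability $\sum_{i=1}^w\Lo^i\one_{A_r}(X_{s+w})$. Since $\Lo\one_{A_r}$ is $\rho_r$ on the base and $0$ elsewhere, \eqref{decay} shows that this is within $C\mu(Y_r)w^{2-p}$ of $w\mu(Y_r)$ in $L^1$. Sum over $r$ and over the blocks. The marks are then within $CKw^{1-p}\to0$, in total variation, of independent marks with the same marginals.

Now give each $\Gamma_k\le K$ an independent uniform endpoint $\tau_k\in[0,n[$, and the length $R_k=\min\{r:n\mu(x\in Y:R>r)\le\Gamma_k\}$. The numbers of points of length $r$ in the various blocks are independent Poisson variables with mean $w\mu(Y_r)$. They can be matched with the independent marks outside probability $O(wK^2/n)$.

By \eqref{tail}, $|R_k-r_k|\le C\sqrt{r_k}$. So, with high probability, the long phases are the intervals $[\tau_k-r_k,\tau_k]$, up to errors $O(n^{2\alpha/3})$ in their endpoints. Put $U_k=(\tau_k-r_k/2)/n$ modulo $1$. These variables are independent, uniform, and independent of $(\Gamma_k)$.

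The sum and the integral of $e^{-it\om}$ over an interval differ by $O(1)$, uniformly in $0<\om\le\pi$. Hence the $k$th phase has Fourier transform $by_{k,j}e^{-2\pi ijU_k}+O(n^{2\alpha/3})$ at $\om_j$. With high probability, the number of terms and $\sum y_k$ are at most powers of $L$. The errors, and the factor $1-\pi_\ell$ in \eqref{split}, are therefore negligible.
\end{proof}

\subsection{Large deviations at one frequency}

Let $\phi=\log B_0$. Recall that $\phi$ is even, $\phi(y)\le y^2/4$, and $\phi'=B_1/B_0$ increases to $1$. Also $B_0(y)\sim e^y/\sqrt{2\pi y}$, and $y(1-\phi')$ and $y^2\phi''$ are bounded on $\R_+$. Put
$$
\Phi=\sum_k\phi(y_k),\quad\Phi_j=\sum_k\phi(y_{k,j}),\quad\lambda=\Phi+\log N,\quad\zeta_n=\frac{\lambda-\sum_ky_k\phi'(y_k)}{\sqrt L}.
$$
If $\Gamma_k/k\to1$, dominated convergence for Riemann sums gives
\begin{equation}\label{lln}
\frac1L\sum_kg(y_k)\longrightarrow\frac1J\int_0^\infty g(y)y^{-p-1}dy
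\end{equation}
for every piecewise continuous $g$ with $|g(y)|\le C\min(y,y^2)$. For $g=y\phi'$, $\phi$ and $y^2\phi''$, integration by parts shows that the limits are $1$, $\alpha$ and $p-1$. In particular $\lambda\sim L$.

The sequence $\zeta_n$ is tight. Indeed, the $y_k$ form a Poisson process of intensity $(L/J)y^{-p-1}dy$, cut off below a point of order $\ell/b$, and $y\phi'-\phi=O(\min(y^2,\log(2+y)))$. So $\sum_k(y\phi'-\phi)(y_k)$ has mean $(1-\alpha)L+o(1)$ and variance $O(L)$.

{\em Until Subsection \ref{end1}, we fix a realization $(\Gamma_k)$ with $\Gamma_k/k\to1$, and let $n\to\infty$ along a sequence for which $\zeta_n$ has a finite limit $\zeta$.} Probabilities refer to $(U_k)$, and constants may depend on $(\Gamma_k)$. Let $\gamma=(p-1)^{-1/2}e^{-\zeta^2/(2p-2)}$.

\begin{lemma}\label{single}
Fix $A>0$ and $t\in\R$. Uniformly in $s=j/N\le A$,
$$
N\,\PP(|G_j|>\lambda+t)=\gamma\,e^{-t-Ws^2/24}+o(1).
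$$
Moreover $\lim_{A\to\infty}\limsup_n\sum_{j>AN}\PP(|G_j|>\lambda+t)=0$.
\end{lemma}

\begin{proof}
Suppose first that $\om_j\le1/r_1$, so that $y_k/2\le y_{k,j}\le y_k$. This includes $s\le A$ for large $n$. Tilt the law by $e^{\mathrm{Re}\,G_j-\Phi_j}$. The summands remain independent, of the form $ye^{i\theta}$ with $\theta$ of density proportional to $e^{y\cos\theta}$. Such a vector has mean $(y\phi'(y),0)$, covariance $\mathrm{diag}(y^2\phi''(y),y\phi'(y))$, and third absolute central moment $O(\min(y^3,y^{3/2}))$.

For $y\in[1/2,2]$, its characteristic function is at most $(1+c|z|^2)^{-1/4}$ in modulus. This follows from nondegeneracy near $z=0$, stationary phase near infinity, and compactness in between. There are at least $cL$ such summands. So the tilted characteristic function of $G_j/\sqrt L$ is dominated by a fixed integrable function, and $G_j$ has a continuous tilted density $q_j\le C/L$. The original law of $G_j$ is invariant under rotations, whence
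\begin{equation}\label{radial}
\PP(|G_j|>\lambda+t)=\int_{\lambda+t}^\infty2\pi\rho\,e^{\Phi_j-\rho}q_j(\rho,0)\,d\rho\le\frac CNe^{\Phi_j-\Phi}.
\end{equation}

For $s\le A$ we have $\om_jr_1\to0$, and so, uniformly in $k$,
$$
y_k-y_{k,j}=(1+o(1))\,s^2\Gamma_k^{-3\alpha}/24 .
$$
Since $\phi'(y_k)\to1$ for each $k$, we get $\Phi-\Phi_j=Ws^2/24+o(1)$. The tilted mean is $(\lambda-\zeta_n\sqrt L+O(1),0)$, and the tilted covariance is asymptotic to $L\,\mathrm{diag}(p-1,1)$. The third moments add up to $O(L\sqrt{y_1})=o(L^{3/2})$. Lyapunov's theorem and Fourier inversion give
$$
2\pi L\,q_j(\lambda+u,0)\to\gamma\qquad\text{for each fixed }u .
$$
Inserting this in \eqref{radial} proves the first claim.

For the second claim we distinguish three ranges. If $\om_j\le1/r_1$, then $\Phi-\Phi_j\ge\phi(y_1)-\phi(y_{1,j})\ge cs^2$, and \eqref{radial} suffices. In the other two ranges we apply Markov's inequality to
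$$
\EE B_0(\eta|G_j|)=\prod_kB_0(\eta y_{k,j}).
$$
If $1/r_1<\om_j\le L/b$, then $|y_{1,j}|\le(1-c)y_1$, so $\Phi-\Phi_j\ge cL^\alpha$. With $\eta=1$, the probability is at most $C\sqrt Le^{-cL^\alpha}/N$, and there are $O(NL^3)$ such indices.

If $\om_j>L/b$, then $\sum_k\phi(2y_{k,j})\le\sum_k\min(y_k,2/L)^2=o(L)$ by \eqref{lln}. With $\eta=2$, the probability is at most $n^{-2+o(1)}$.
\end{proof}

\subsection{Several frequencies}

Let $H=2\lfloor n^\eps\rfloor$, with $\eps>0$. Call $(j_1,\dots,j_d)$ {\em free} if $\sum e_ij_i\ne0$ for every nonzero $e\in\Z^d$ with $\max|e_i|\le H$. In this subsection all indices lie in $[1,AN]$.

\begin{lemma}\label{free}
For fixed $t_1,\dots,t_d\in\R$, uniformly over free tuples,
$$
\PP\big(|G_{j_i}|>\lambda+t_i\text{ for all }i\big)\sim\prod_i\PP(|G_{j_i}|>\lambda+t_i).
$$
\end{lemma}

\begin{proof}
If $Q_1,\dots,Q_d$ are polynomials of degree at most $H$, then
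$$
\EE\prod_iQ_i(|G_{j_i}|^2)=\prod_i\EE Q_i(|G_{j_i}|^2).
$$
Indeed, after expansion, each $U_k$ occurs with a frequency $\sum_ie_ij_i$ where $|e_i|\le H$. This frequency vanishes only if every $e_i$ does.

Let $g$ be a fixed smooth function, equal to $0$ near $-\infty$ and to $1$ near $+\infty$. We have $|G_j|^2\le L^C$. By Jackson's theorem, $z\mapsto g(\sqrt z-\lambda)$ is approximated on $[0,L^C]$ by a polynomial of degree $H$, with error $O(n^{-q})$ for every $q$. So the factorization holds for such functions up to $O(n^{-q})$. Squeeze the indicators between them and apply Lemma \ref{single}.
\end{proof}

\begin{lemma}\label{resonant}
There is $\delta>0$, depending only on $\alpha$, with the following property. For fixed $d,t,\eps$ and large $n$, if $(j_1,\dots,j_d)$ is free and $j_0\notin\{j_1,\dots,j_d\}$, then
$$
\PP\big(|G_{j_i}|>\lambda+t\text{ for }0\le i\le d\big)\le N^{-d}n^{-\delta}.
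$$
\end{lemma}

\begin{proof}
Let $\eta>0$. Since $B_0(|z|)$ is the average of $\exp\mathrm{Re}(e^{i\theta}z)$ over $\theta$, Markov's inequality bounds the probability by
\begin{equation}\label{chernoff}
\frac{1}{B_0(\lambda+t)^dB_0(\eta(\lambda+t))}\sup_{\theta_0,\dots,\theta_d}\prod_k\int_0^1w_k(u)e^{\eta y_{k,j_0}\cos(2\pi j_0u-\theta_0)}du,
\end{equation}
where
$$
w_k(u)=\prod_{l=1}^de^{y_{k,j_l}\cos(2\pi j_lu-\theta_l)}=\sum_{e\in\Z^d}\prod_{l=1}^dB_{|e_l|}(y_{k,j_l})\exp\big(ie_l(2\pi j_lu-\theta_l)\big).
$$
We have $B_m(y)\le(y/2)^mB_0(y)/m!$ and $y_k\le CL^\alpha$. Hence the terms with $\max|e_l|>H/2$ add up to at most $1/n$ times the term $e=0$. The other terms have distinct frequencies $\sum e_lj_l$. In particular
$$
\int_0^1 w_k=(1+O(1/n))\prod_lB_0(y_{k,j_l})\le(1+O(1/n))B_0(y_k)^d .
$$

At most one of these other terms has frequency $j_0$. For that term $\sum|e_l|\ge2$, because $j_0$ is neither $0$ nor one of the $\pm j_l$. Recall that $B_0>B_1>B_2>\cdots$ on $]0,\infty[$. Under the probability density proportional to $w_k$, the mean of $\cos(2\pi j_0u-\theta_0)$ is therefore at most
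$$
m_k:=\phi'(y_k)\big(1-c_1\one_{[1,2]}(y_k)\big)+C/n,
$$
where $1-c_1=\max\big(\phi'(2),\max_{[1/2,2]}B_2/B_1\big)<1$.

Let $M>2$. By Hoeffding's lemma, the $k$th integral in \eqref{chernoff} is at most $\exp(\eta y_km_k+\eta^2y_k^2/2)\int w_k$. We use this when $y_k\le M$, and the bound $e^{\eta y_k}\int w_k$ otherwise. By \eqref{lln}, the logarithm of the product is at most
$$
d\Phi+\eta L\big(1-c_2+CM^{1-p}+C\eta M^{2-p}\big)+o(L),
$$
where $c_2>0$ and $C$ depend only on $\alpha$. Choose $M$ large and then $\eta$ small, so that the bracket is at most $1-c_2/2$. The denominator in \eqref{chernoff} is $e^{d\Phi}N^dn^{\eta+o(1)}$. The lemma follows with $\delta=\eta c_2/4$.
\end{proof}

\subsection{End of the proof}\label{end1}

We compute the $d$th factorial moments of the point process
$$
\big\{(j/N,\ |G_j|-\lambda):1\le j\le n/2\big\}
$$
on $[0,A]\times\,]t,\infty[$, taking $\eps=\delta/(2d^2)$.

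A non-free tuple of $d$ distinct indices has a maximal free subtuple, of some size $1\le d'<d$. Each remaining index solves a linear relation with that subtuple, so it takes at most $(2H+1)^d$ values. There are thus $O(N^{d'}n^{\delta/2})$ such tuples for each $d'$. By Lemma \ref{resonant}, they contribute $o(1)$. Their number is also $o(N^d)$, since one relation leaves only $d-1$ indices to choose and we may assume $\delta<1-\alpha$.

By Lemmas \ref{single} and \ref{free}, the factorial moments on finite unions of rectangles converge to those of the Poisson process with intensity
$$
\gamma\,e^{-Ws^2/24}e^{-t}\,ds\,dt,\qquad s>0,\ t\in\R .
$$
So the point process converges to it. By the second part of Lemma \ref{single}, its highest points do not escape to $s=\infty$.

Let $\hat\jmath$ maximize $|G_j|$. We obtain three conclusions:
\begin{itemize}
\item $\hat\jmath/N$ converges to the law with density proportional to $e^{-Ws^2/24}$, which is that of $\sqrt{12/W}\,|\No|$;
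\item the gap between the two largest $|G_j|$ converges to a standard exponential law;
\item $|G_{\hat\jmath}|/L\to1$ in probability.
\end{itemize}

None of these limits depends on $\zeta$. Hence, for every $A'$, the distances between the conditional laws given $(\Gamma_k)$ and their limits, multiplied by $\one_{|\zeta_n|\le A'}$, tend to zero almost surely. Since $\zeta_n$ is tight, the distances tend to zero in probability, and we can integrate over $(\Gamma_k)$.

By Lemma \ref{coupling} and the statement about the gap, $\hat\om_n=\om_{\hat\jmath}=\om_*\hat\jmath/N$ with high probability. Also $I_n(\hat\om_n)\sim v(0)^2b^2L^2/n$ in probability. This proves Theorem \ref{main}. As $\hat\jmath$ does not depend on $v$, it also proves Corollary \ref{same}.\qed

\section{Proof of Theorems \ref{critical} and \ref{sub}}\label{proof2}

Here $\alpha\le1/2$ and the initial law is $\nu$. When $\alpha=1/2$ we assume $v(0)\ne0$. Put $\bar R=1/\mu(Y)$ and $m=\lfloor n/\bar R\rfloor$. Let $D_j=D_{\om_j}$ with $\ell=\infty$, and $M_j=\Sigma_m^{\om_j}D_j$.

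\subsection{Reduction to martingales}

Let $\Omega_0=\{\max_{k\le2m}|t_k-k\bar R|\le n^{2/3}\}$. Apply \eqref{dec} to $R-\bar R$ with $\om=0$. Burkholder's inequality in $L^{7/4}$ gives $\PP(\Omega_0^c)\le Cn^{-1/6}$.

\begin{lemma}\label{timechange}
With high probability, $\max_j\big||S_n(\om_j)|-|M_j|\big|\le n^{9/20}$.
\end{lemma}

\begin{proof}
The boundary terms in \eqref{dec} are $O(L)$, so it suffices to bound the sum over the times between $n$ and $t_m$. On $\Omega_0$, these $O(n^{2/3})$ times belong to phases whose index is within $Cn^{2/3}$ of $m$. With high probability, none of those phases is longer than $\ell=n^{2/5}$.

Use \eqref{split} with this $\ell$. The constant contributes $O(n^{2/3}/\ell)$, and an incomplete phase contributes $O(\ell)$. The complete phases of $\xi^\ell$ contribute $O(n^{2/5}L)$, by \eqref{short}, stationarity and a union bound.
\end{proof}

The predictable covariances of the real and imaginary parts of $M_j$ and $M_{j'}$ are linear combinations of the real and imaginary parts of $\Sigma_m^\theta(g\circ F)$, with
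$$
(\theta,g)=\big(\om_j-\om_{j'},P(D_j\overline{D_{j'}})\big)\quad\text{or}\quad\big(\om_j+\om_{j'},P(D_jD_{j'})\big).
$$
By \eqref{gibbs} and Lemma \ref{bounds}, $\|g\|\le C\int R\min(R,n)\,d\nu\le CL$. The same holds if $D_j$ is replaced by $D_j\one_{R\le\ell}$.

\begin{lemma}\label{bracket}
Let $\|g\|\le CL$ and $\theta\in\frac{2\pi}n\Z\cap[-\pi,\pi]$. If $\theta=0$ or $|\theta|\ge L^8/n$, then with overwhelming probability
$$
\Sigma_m^\theta(g\circ F)=\one_{\theta=0}\;m\int g\,d\nu+O(nL^{-6}).
$$
For the other $\theta$, the same holds with $\Omega_0^c$ added to the exceptional set.
\end{lemma}

\begin{proof}
By Lemma \ref{resolvent}, \eqref{dec} and \eqref{freedman}, the centered part of $g$ contributes $O(\|g\|\sqrt{nL})$. It remains to show that $\Sigma_m^\theta1=O(nL^{-7})$ for $\theta\ne0$.

For $V=1$ we have $|\chi|\le C/|\theta|$ and $|D|\le C\min(R,1/|\theta|)$. Hence $\Sigma_m^\theta1=O(\sqrt nL+L/|\theta|)$, which suffices when $|\theta|\ge L^8/n$.

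For smaller $\theta$, on $\Omega_0$ we have $\Sigma_m^\theta1=\sum_{k<m}e^{i\theta k\bar R}+O(L^8n^{2/3})$. The geometric sum is $O(1)$, because $e^{i\theta n}=1$ and $m\bar R=n+O(1)$.
\end{proof}

\subsection{Gaussian comparison}

Write $g_Q$ for the convolution of $g$ with the centered Gaussian law of covariance $Q$. The next lemma is proved in the appendix.

\begin{lemma}\label{lindeberg}
Let $Z=d_1+\dots+d_m$ be a sum of martingale differences in $\R^q$, with predictable covariance matrix $\langle Z\rangle$. Suppose that $|d_k|\le A/\Lambda$ and $\sum_k\EE(|d_k|^3|\mathcal F_{k-1})\le\beta$ almost surely. Let $0<g\le1$ satisfy $|\nabla^ig|\le\Lambda^ig$ for $i=1,2,3$. Given a covariance matrix $Q$, put $\mathcal A=\{\langle Z\rangle\le Q\}$. Then, with $C=C(A,q)$,
$$
e^{-C\Lambda^3\beta}g_Q(0)-\PP(\mathcal A^c)\le\EE\big[\one_{\mathcal A}\,g_{Q-\langle Z\rangle}(Z)\big]\le e^{C\Lambda^3\beta}g_Q(0).
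$$
\end{lemma}

We apply it to the functions
$$
g^{k,x}(z)=\Big(1+\exp\big(-k(\sqrt{1+|z|^2}-x)\big)\Big)^{-1},\qquad z\in\mathbb C,\ k\ge1,
$$
and to products of them. They satisfy the hypothesis with $\Lambda=Ck$.

We begin with an upper bound valid at all frequencies. Fix $A\ge1$ and put
$$
\sigma_j^2=\begin{cases}f(\om_j)+1/A&\text{if }\alpha<1/2,\\
\kappa\min\big(\frac L2,\max(\log\frac1{\om_j},\frac L8)\big)+C_A&\text{if }\alpha=1/2,\end{cases}
$$
where $C_A$ is a sufficiently large constant.

\begin{lemma}\label{upper}
There are events $\Omega_n$ with $\limsup\PP(\Omega_n^c)\le CA^{-2}$ such that, for $0\le u\le3L$,
$$
\PP\big(\Omega_n\cap\{I_n(\om_j)>\sigma_j^2u\}\big)\le\begin{cases}C'_Ae^{-u}&\text{if }L^8\le j\le n/2-L^8,\\C'_Ae^{-u/2}&\text{otherwise.}\end{cases}
$$
\end{lemma}

\begin{proof}
Let $\ell=A\sqrt n$ if $\alpha=1/2$, and $\ell=\sqrt n/L^2$ otherwise. Let $\Omega_n$ be the event that the bound of Lemma \ref{timechange} holds and that none of the first $m$ phases is longer than $\ell$.

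Define $M_j'$ like $M_j$, from $D_j\one_{R\le\ell}-P(D_j\one_{R\le\ell})\circ F$. Since $PD_j=0$, on $\Omega_n$ we have $|M_j-M_j'|\le Cn\ell^{1-p}$. So replacing $I_n(\om_j)$ by $|M_j'|^2/n$ changes $u$ by $O(1)$.

We claim that $\int_Y|D_j|^2\one_{R\le\ell}\,d\mu\le\sigma_j^2-1/A$. The integral is at most $f(\om_j)$. By Lemma \ref{spectrum}, this settles all cases except $\alpha=1/2$, $\om_j\le n^{-1/2}$. In that case \eqref{Dexp} and \eqref{tail} bound it by $\kappa\log\ell+C$, as required.

Put $Z=M_j'\sqrt{2/(n\sigma_j^2)}$. By Lemma \ref{bracket}, outside probability $n^{-3}$, we have $\langle Z\rangle\le\mathrm{Id}$ in the first case of the statement and $\langle Z\rangle\le2\,\mathrm{Id}$ in the second. The second case reduces to the first on dividing $Z$ by $\sqrt2$. The increments of $Z$ are $O(L^{-1/2})$, and we can take $\beta=O(L^{-3/2})$.

Apply Lemma \ref{lindeberg} with $Q=\mathrm{Id}$ and $g=g^{2x,x}$, where $x=\sqrt{1+2u}$. Here $\Lambda^3\beta=O(1)$. A centered Gaussian displacement does not decrease the modulus with probability at least $1/2$, so $g_{Q'}(z)\ge1/4$ for all $Q'$ when $|z|^2>2u$. Finally,
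$$
g_{\mathrm{Id}}(0)\le e^{-u}+\int_1^xe^{2x(\rho-x)}\rho\,e^{-(\rho^2-1)/2}d\rho\le2e^{-u}.\qedhere
$$
\end{proof}

\begin{lemma}\label{poisson}
Let $\mathcal J_n$ be sets of indices with $L^8/\sqrt n\le\om_j\le\pi-L^8/\sqrt n$ and $f(\om_j)\ge c>0$. Let $cL\le u_j\le CL$ satisfy $\sum_{j\in\mathcal J_n}e^{-u_j}\to\tau<\infty$. Then
$$
\PP\big(I_n(\om_j)\le f(\om_j)u_j\text{ for all }j\in\mathcal J_n\big)\to e^{-\tau}.
$$
\end{lemma}

\begin{proof}
Let $Z_j=M_j\sqrt{2/(nf(\om_j))}$, $x_j=\sqrt{1+2u_j}\pm L^{-2/3}$, and $X_j=g^{L^2,x_j}(Z_j)$. Suppose that the bound of Lemma \ref{timechange} holds. With the sign $+$, the event in the statement forces $\prod(1-X_j)=1-o(1)$. With the sign $-$, its complement forces $\prod(1-X_j)=o(1)$. It therefore suffices to prove that $\EE\prod(1-X_j)\to e^{-\tau}$ for both signs. Note that the standard Gaussian mean of $g^{L^2,x_j}$ is $(1+o(1))e^{-u_j}$.

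For distinct $j_1,\dots,j_d$, consider $Z=(Z_{j_1},\dots,Z_{j_d})\in\R^{2d}$. Call the tuple {\em good} if all entries of $\langle Z\rangle-\mathrm{Id}$ are at most $L^{-5}$ in modulus. Call it {\em separated} if its indices are at least $L^8$ apart. By Lemma \ref{bracket}, a separated tuple is good outside probability $O(n^{-q})$, for every $q$. Moreover, the event $\Omega$ that all tuples are good satisfies $\PP(\Omega^c)\le Cn^{-1/6}$.

Since $|D_j|\le C/\om_j$, the increments of $Z$ are $O(L^{-8})$, and we can take $\beta=O(L^{-7})$. Apply Lemma \ref{lindeberg} to the product of the $d$ test functions, with $\Lambda=CL^2$ and $Q=(1+2dL^{-5})\mathrm{Id}$. Then $\Lambda^3\beta\to0$. A Gaussian convolution of covariance $O(L^{-5})$ multiplies the test function by $1+o(1)$. Hence, uniformly,
\begin{align*}
\EE\Big[\one_\Omega\prod_iX_{j_i}\Big]&\le(1+o(1))\prod_ie^{-u_{j_i}}&&\text{for all tuples,}\\
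\EE\prod_iX_{j_i}&=(1+o(1))\prod_ie^{-u_{j_i}}&&\text{for separated tuples.}
\end{align*}

By the second line, the sum of the $X_j$ over one residue class modulo $\lceil L^8\rceil$ has bounded moments of every order. So $\|\sum X_j\|_{2d}\le CL^8$, and the Cauchy--Schwarz inequality gives $\EE[\one_{\Omega^c}(\sum X_j)^d]\to0$. The sum of $\prod e^{-u_{j_i}}$ over non-separated tuples is $O(L^8n^{-c})$.

It follows that the sum of $\EE[\one_\Omega\prod X_{j_i}]$ over all ordered tuples of distinct indices tends to $\tau^d$. The Bonferroni inequalities complete the proof.
\end{proof}

\subsection{End of the proofs}

\begin{proof}[Proof of Theorem \ref{sub}]
Apply Lemma \ref{upper} with $u=(1+1/A)L$, and let $A$ be large. For every $\eta>0$, we get $I_n(\om_j)\le(f(\om_j)+\eta)L$ for all $j$, with high probability.

If $\max f>0$, take a closed interval in $]0,\pi[$ on which $f\ge\max f-\eta>0$. Apply Lemma \ref{poisson} to its Fourier frequencies, with $u_j=\log(|\mathcal J_n|/\tau)$ and $\tau$ arbitrarily large. This gives $I_n(\hat\om_n)\ge(\max f-2\eta)L$ with high probability. The two bounds imply both claims.
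\end{proof}

\begin{proof}[Proof of Theorem \ref{critical}]
Put $s_j=\log(\sqrt n\,\om_j)$. Fix $t\in\R$ and consider the level $\kappa Lw/2$, where $w=\frac L2+\frac12\log L+t$. Let $0<z_1<z_2$. For $z_1\le s_j/\sqrt L\le z_2$, Lemma \ref{spectrum}(b) gives
$$
u_j:=\frac{\kappa Lw}{2f(\om_j)}=\frac{w}{1-2(s_j-c_0+o(1))/L}=w+s_j-c_0+\frac{2s_j^2}L+o(1).
$$
Since $e^{-s_j}=\sqrt n/(2\pi j)$, the sum of $e^{-u_j}$ over these indices tends to
$$
\frac{e^{c_0-t}}{2\pi}\int_{z_1}^{z_2}e^{-2z^2}dz .
$$

We may use different values of $t$ on disjoint intervals. By Lemma \ref{poisson}, the maxima over such intervals, measured in the variable $t$, converge to independent Gumbel variables. The probability that a given one is the largest is proportional to $\int e^{-2z^2}dz$ over its interval.

It remains to exclude the other frequencies. The ratio $\kappa Lw/(2\sigma_j^2)$ is at most $3L$. Up to an additive constant depending on $A$, it is at least
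$$
w\ \text{ if }s_j\le0,\qquad w+s_j+2s_j^2/L\ \text{ if }0\le s_j\le3L/8,\qquad2L\ \text{ if }s_j\ge3L/8 .
$$
By Lemma \ref{upper}, the probability that the level is exceeded at some $j$ with $s_j/\sqrt L\notin[z_1,z_2]$ is at most
$$
CA^{-2}+C_A''e^{-t}\Big(z_1+\int_{z_2}^\infty e^{-2z^2}dz\Big)+o(1).
$$

Take $-t$ and $A$ large, and then $z_1$ small and $z_2$ large. We conclude that $\log(\sqrt n\,\hat\om_n)/\sqrt L$ converges to the law on $\R_+$ with density proportional to $e^{-2z^2}$, which is that of $|\No|/2$. We also get $I_n(\hat\om_n)/L^2\to\kappa/4$. This is the stated constant, since $c_*=h(1/2)$ when $\alpha=1/2$.
\end{proof}

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{resolvent}]
For $|\om|$ bounded below, the claim follows from the exponential decay of $\|P_\om^k\|$. For small $\om$, write $(1-P)\chi^\circ=g+(P_\om-P)\chi$. By \eqref{gibbs}, $\|P_\om-P\|\le C|\om|$, so
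$$
\|\chi^\circ\|\le C\big(\|g\|+|\om||\bar\chi|+|\om|\|\chi^\circ\|\big).
$$
Integrating the equation gives $\int(1-e^{i\om R})\chi\,d\nu=\int g\,d\nu$. Since $\int(1-e^{i\om R})\,d\nu\sim-i\om\int R\,d\nu$, we get
$$
|\om||\bar\chi|\le C\Big(\Big|\int g\,d\nu\Big|+|\om|\|\chi^\circ\|\Big).
$$
For small $\om$, these two inequalities give both bounds.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lindeberg}]
Let $Z_k=d_1+\dots+d_k$. Stop the martingale just before $\langle Z\rangle_k\le Q$ fails. This is a predictable rule, and it changes nothing on $\mathcal A$. For the stopped martingale put $X_k=g_{Q-\langle Z\rangle_k}(Z_k)$.

Condition on $\mathcal F_{k-1}$. The function $u=g_{Q-\langle Z\rangle_k}$ is then fixed, and it satisfies the same derivative bounds as $g$. In particular $u(z+w)\le e^{\Lambda|w|}u(z)$. We have $X_k=u(Z_{k-1}+d_k)$, while $X_{k-1}$ is the mean of $u(Z_{k-1}+w)$ for a centered Gaussian $w$ with the conditional covariance of $d_k$.

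The two Taylor expansions have the same mean up to order two. Also $\EE|w|^3e^{\Lambda|w|}\le C\,\EE(|d_k|^3|\mathcal F_{k-1})$. Therefore
$$
\big|\EE(X_k|\mathcal F_{k-1})-X_{k-1}\big|\le C\Lambda^3\,u(Z_{k-1})\,\EE(|d_k|^3|\mathcal F_{k-1}).
$$
Both terms on the left are at least $c\,u(Z_{k-1})$. So the ratios $\varrho_k=\EE(X_k|\mathcal F_{k-1})/X_{k-1}$ satisfy $\sum_k|\log\varrho_k|\le C\Lambda^3\beta$.

The process $X_k/(\varrho_1\cdots\varrho_k)$ is a martingale starting from $g_Q(0)$. Hence $|\log(\EE X_m/g_Q(0))|\le C\Lambda^3\beta$. Since $0\le X_m\le1$, the lemma follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{br} R. R. Bahadur, R. Ranga Rao, On deviations of the sample mean, {\em Ann. Math. Statist.} {\bf 31} (1960).

\bibitem{bolt} E. Bolthausen, Exact convergence rates in some martingale central limit theorems, {\em Ann. Probab.} {\bf 10} (1982).

\bibitem{ccrv} J.-R. Chazottes, P. Collet, F. Redig, E. Verbitskiy, A concentration inequality for interval maps with an indifferent fixed point, {\em Ergodic Theory Dynam. Systems} {\bf 29} (2009).

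\bibitem{cg} J.-R. Chazottes, S. Gou\"ezel, Optimal concentration inequalities for dynamical systems, {\em Comm. Math. Phys.} {\bf 316} (2012).

\bibitem{dm} R. A. Davis, T. Mikosch, The maximum of the periodogram of a non-Gaussian sequence, {\em Ann. Probab.} {\bf 27} (1999).

\bibitem{freedman} D. A. Freedman, On tail probabilities for martingales, {\em Ann. Probab.} {\bf 3} (1975).

\bibitem{gm} G. A. Gottwald, I. Melbourne, Broadband nature of power spectra for intermittent maps with summable and nonsummable decay of correlations, {\em J. Phys. A} {\bf 49} (2016); arXiv:1511.00172.

\bibitem{gouezel} S. Gou\"ezel, Central limit theorem and stable laws for intermittent maps, {\em Probab. Theory Related Fields} {\bf 128} (2004).

\bibitem{goumel} S. Gou\"ezel, I. Melbourne, Moment bounds and concentration inequalities for slowly mixing dynamical systems, {\em Electron. J. Probab.} {\bf 19} (2014).

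\bibitem{hhs} M. Hsieh, C. M. Hurvich, P. Soulier, Asymptotics for duration-driven long range dependent processes, {\em J. Econometrics} {\bf 141} (2007).

\bibitem{ll} Z. Lin, W. Liu, On maxima of periodograms of stationary processes, {\em Ann. Statist.} {\bf 37} (2009).

\bibitem{lsv} C. Liverani, B. Saussol, S. Vaienti, A probabilistic approach to intermittency, {\em Ergodic Theory Dynam. Systems} {\bf 19} (1999).

\bibitem{manneville} P. Manneville, Intermittency, self-similarity and $1/f$ spectrum in dissipative dynamical systems, {\em J. Physique} {\bf 41} (1980).

\bibitem{mrs} T. Mikosch, S. Resnick, G. Samorodnitsky, The maximum of the periodogram for a heavy-tailed sequence, {\em Ann. Probab.} {\bf 28} (2000).

\bibitem{serfling} R. J. Serfling, A general Poisson approximation theorem, {\em Ann. Probab.} {\bf 3} (1975).

\bibitem{sod} A. S\"odergren, On the Poisson distribution of lengths of lattice vectors in a random lattice, {\em Math. Z.} {\bf 269} (2011).

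\bibitem{young} L.-S. Young, Recurrence times and rates of mixing, {\em Israel J. Math.} {\bf 110} (1999).

\end{thebibliography}

\end{document}
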